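# Minimax Beamforming with Low Rank Plus Noise Covariance Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much a low rank plus noise covariance structure can help an adaptive beamformer in the worst case. Consider $N$ sensors, $P$ interfering sources of arbitrary power and array response, noise whose covariance is known up to scale, and $K$ independent complex Gaussian snapshots, with $1\le P<N$ and $P\le K$. The largest mean normalized signal to interference plus noise ratio (SINR) that any beamformer can guarantee is

$$\frac{K-P}{K}\left(1-\frac{N-P}{(\sqrt{N-P}+\sqrt{K-P})^2}\right)+o(1)$$

as $K\to\infty$, uniformly in $N$ and $P$. The impossibility half follows from an explicit finite sample bound. When $P=o(N)$, guaranteeing half the optimal SINR on average takes $(3-2\sqrt2+o(1))N$ snapshots. For one source and $N/K\to\gamma\in(0,\infty)$, the reverse cross entropy beamformer falls short of this limit whenever $\gamma\neq1$, and the cross entropy beamformer does so whenever $\gamma<1$.

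*Key words and phrases:* Array Beamforming, Diagonal Loading, Minimax Bounds, Minimum Cross Entropy, Sample Support, Structured Covariance

## 1. Introduction

Liou and Musicus [1] fit a low rank plus noise matrix to the sample covariance by minimum cross entropy (CE) and by minimum reverse cross entropy (RCE). They observe that the fit leaves the minimum variance beamformer unchanged if the steering vector lies in the fitted signal subspace, and generally changes it otherwise. We ask how much can be gained from this change, or from any other use of the same structure.

Two classical rules suggest very different answers. Without structure, Reed, Mallett and Brennan [2] showed that sample matrix inversion loses 3 dB with about $2N$ snapshots. For $P$ strong interferers, eigenvector methods need only about $2P$ snapshots [3,4]. The second rule is not uniform over source powers and directions.

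Later work uses random matrix theory to analyze diagonal loading [5] and to optimize the eigenvalues of the estimate for fixed $P$ [6]. Robinson, Malinas and Hero [7] prove optimality among shrinkage estimators for a uniformly random steering vector. Donoho and Ghorbani [8] give worst case guarantees for fixed $P$, among equivariant covariance estimators, when the steering vector is chosen after the estimate. Cheng, Chen and Song [9] allow all beamformers and give a local asymptotic minimax bound.

Here the steering vector is fixed, all beamformers compete, the worst case runs over the whole model of [1], and $P$ may grow with $N$. To our knowledge the value of this problem has not been found before. In section 2 we state the problem and bound every beamformer. In section 3 we attain the bound asymptotically and compare it with CE and RCE. The proofs are in the appendices.

## 2. Problem Statement

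Let $x_1,\dots,x_K\in\mathbb C^N$ be independent circular Gaussian vectors with mean zero and covariance

$$R=VV^H+\sigma^2W,\qquad V\in\mathbb C^{N\times P},\quad \sigma>0. \tag{1}$$

The matrix $W>0$ is known, while $V$ and $\sigma$ are unconstrained. Let $a\ne0$ be a known steering vector. The normalized SINR of a weight vector $w$ is

$$\rho(w,R)=\frac{|w^Ha|^2}{(w^HRw)(a^HR^{-1}a)}\in[0,1], \tag{2}$$

with $\rho(0,R)=0$. It is unchanged by the substitution $x\to Lx$, $a\to La$, $w\to L^{-H}w$ for invertible $L$. We therefore whiten the data and take $W=I$.

A beamformer is any measurable rule, possibly randomized, that selects $w$ from the snapshots. Define

$$\rho^*(N,K,P)=\sup_{w}\ \inf_{R}\ \mathbb E\,\rho(w,R), \tag{3}$$

where the supremum is over beamformers and the infimum is over (1). Appendix A proves the following bound.

**Theorem 1.** *For $1\le P<N$ and $K\ge P$,*

$$\rho^*(N,K,P)\le\frac{K-P+2}{K+1}\left(1-\frac{N-P-1}{(\sqrt{N-P}+\sqrt{K-P+1})^2}\right). \tag{4}$$

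*This holds even if $\sigma$ is known. If $P=1$ and the source is required to make a prescribed angle $\vartheta\in(0,\pi/2)$ with $a$, meaning $|a^HV|=|a||V|\cos\vartheta$, then the bound holds with its right side divided by $\cos^2\vartheta$.*

The first factor in (4) is the familiar cost of nulling strong sources. The second is caused by a single source. That source has enough power along $a$ that it must be cancelled, but its component orthogonal to $a$ is too weak to be estimated well. By the last statement of the theorem, one source at any fixed angle in $(0,\pi/2)$ drives the worst case mean of $\rho$ to zero when $K=o(N)$.

## 3. Application to Array Beamforming

In this section we show that both factors in (4) are asymptotically sharp. The following procedure uses neither $P$ nor $\sigma$.

**LOADED BEAM BANK ALGORITHM**

1. Set aside $K_2=\lceil K^{2/3}\rceil$ snapshots, with sample covariance $S_2$. Let $S$ be the sample covariance of the others, and let $\lambda_0$ be its smallest nonzero eigenvalue.

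2. Form the beams $(S+\mu I)^{-1}a$ for all loads $\mu=e^{j/\log K}$, $j\in\mathbb Z$, with $K^{-4}\le\mu/\lambda_0\le K^4$. Let the columns of $B$ be a basis of their span.

3. Combine the beams using the reserved snapshots:
$$\hat w=B(B^HS_2B)^{-1}B^Ha. \tag{5}$$

There are at most $8\log^2K+1$ beams, so the procedure is almost surely defined for all large $K$. When it is not defined, put $\hat w=a$. The constants are chosen for the proof and are not tuned for practice. Combining regularized fits to realize a good spectral filter is an existing idea; see [10,11] for recent versions in regression. The new point is the worst case value, derived in Appendix B.

**Theorem 2.** *Let*

$$\eta(N,K,P)=\frac{K-P}{K}\left(1-\frac{N-P}{(\sqrt{N-P}+\sqrt{K-P})^2}\right). \tag{6}$$

*There is a sequence $\epsilon_K\to0$ such that, for all $1\le P<N$ with $P\le K$, all $a\neq0$, and all $R$ of the form (1),*

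$$\mathbb E\,\rho(\hat w,R)\ge\eta(N,K,P)-\epsilon_K .$$

*Consequently $\eta-\epsilon_K\le\rho^*\le\eta+4/K$.*

No bound on the source powers and no eigenvalue gap is assumed.

If $K/N\to c>1$ and $P/N\to1$, then (6) tends to $1-1/c$, the unstructured value in [2]. If $K/N\to c>0$ and $P=o(N)$, then

$$\rho^*\longrightarrow1-\frac1{(1+\sqrt c)^2}. \tag{7}$$

This equals $1/2$ at $c=3-2\sqrt2$. Low rank structure thus reduces the worst case requirement from $2N$ snapshots to about $0.172N$, and no further.

We now return to the estimates of [1]. They retain the $P$ largest eigenvalues of the sample covariance of all $K$ snapshots and replace the others by a common value $\hat\sigma^2$. This value is their harmonic mean for CE and their arithmetic mean for RCE, which is also the maximum likelihood choice. The beamformer is $\hat R^{-1}a$, where $\hat R$ is the resulting estimate. Appendix C proves the following.

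**Proposition 3.** *Let $P=1$ and $K\to\infty$ with $N/K\to\gamma\in(0,\infty)$. Then $\limsup\inf_R\mathbb E\rho$ is at most*

$$\text{CE:}\quad\frac1{1+\gamma}\quad(\gamma<1),\qquad\qquad
\text{RCE:}\quad\begin{cases}1-\dfrac{\gamma}{1+3\gamma+\gamma^2}&(\gamma<\tfrac12),\\[2mm]1-\left(\dfrac{1+\gamma}{3+\gamma}\right)^2&(\gamma\ge\tfrac12).\end{cases} \tag{8}$$

*Except for RCE at $\gamma=1$, these values are strictly below $\lim\rho^*=1-\gamma/(1+\sqrt\gamma)^2$.*

In particular, RCE cannot guarantee a mean of $1/2$ if $K/N$ tends to a positive limit below $1/(1+2\sqrt2)\approx0.261$. As $\gamma\to\infty$, its bound in (8) behaves like $4/\gamma$, while the optimum behaves like $2/\sqrt\gamma$. The possible improvement factor is therefore unbounded.

## 4. Conclusion

For the complex Gaussian low rank plus noise model, the asymptotic minimax normalized SINR is given by (6). The structure improves substantially on sample matrix inversion, and for one source the CE and RCE fits generally leave part of that improvement unused. However, no beamformer can make the worst case sample requirement depend on $P$ alone. Our impossibility bound is explicit at finite sample size. The matching guarantee has an additive error $\epsilon_K$, for which we have not obtained a rate.

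## A. Derivation of the Bound for All Beamformers

We bound (3) by the best average performance under a prior. By unitary invariance take $a=(1,0,\dots,0)^T$. Put $M=N-P$ and $n=K-P+1$.

**A limiting model.** Let $e\in\mathbb C$, $u\in\mathbb C^{P-1}$ and $v\in\mathbb C^M$ be independent standard complex Gaussians. For parameters $b\in\mathbb C^M$ and $F\in\mathbb C^{(M+1)\times(P-1)}$, define

$$\begin{pmatrix}y\\z\end{pmatrix}=Fu+\begin{pmatrix}e\\be+v\end{pmatrix}. \tag{9}$$

Let $R^\circ>0$ be the covariance of $(y,u,z)$.

Multiply the first $P$ coordinates by $T$ and add independent unit white noise to them. The resulting covariance has the form (1) with $\sigma=1$. Dividing those coordinates by $T$ again preserves the direction of $a$ and gives covariance $R^\circ+T^{-2}(I_P\oplus0)$.

As $T\to\infty$, the law of the $K$ rescaled snapshots converges in total variation, and $\rho$ converges uniformly in $w$. Both statements are uniform on compact sets of $(b,F)$. Hence $\rho^*$ is at most the best average of $\rho(w,R^\circ)$ in model (9), under any compactly supported prior.

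Weights with first entry zero have $\rho=0$. We may therefore write the beamformer output as $y-pu-q^Hz$, with $p$ a row vector. Its power is

$$Q+|(1,-q^H)F-p|^2,\qquad Q=|1-q^Hb|^2+|q|^2.$$

If $q$ is a scalar multiple of a unit vector $\hat q$, minimizing over the scalar gives

$$Q\ge\frac1{1+|\hat q^Hb|^2}, \tag{10}$$

with equality for the best scalar. The optimal power is thus $1/(1+|b|^2)$, and

$$\rho=\frac1{(1+|b|^2)\,\big(Q+|(1,-q^H)F-p|^2\big)}. \tag{11}$$

Take $b$ uniform on the sphere $|b|^2=\lambda$. Independently, take $F$ uniform on a centered ball whose radius will tend to infinity.

**Removing $P-1$ sources.** This step is vacuous if $P=1$. It adapts the flat prior and leverage argument for least squares; compare [12].

Write the data as $U$ and $Y=FU+\Xi$, with one column per snapshot. Let the $n$ columns of $U_\perp$ be an orthonormal basis of the kernel of $U$. The data are equivalent to

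$$U,\qquad Z=YU_\perp=\Xi U_\perp,\qquad \hat F=F+\mathcal E,\quad\text{where }\mathcal E=\Xi U^H(UU^H)^{-1}.$$

Given $(b,U)$, the matrices $Z$ and $\mathcal E$ are independent, and $Z$ consists of $n$ independent copies of $(e,be+v)$.

The tuple $(b,U,Z,\mathcal E)$ is independent of $F$. A fixed translation changes the uniform law on a growing ball by $o(1)$ in total variation. By dominated convergence, we may therefore treat $\hat F$ as independent of $(b,U,Z,\mathcal E)$ and substitute $F=\hat F-\mathcal E$ in (11). This changes the mean of $\rho$ by $o(1)$, uniformly over beamformers.

Now condition on $(b,U,Z,\hat F)$ and on any randomization, which fixes $p$ and $q$. The row $(1,-q^H)\mathcal E$ has the law of $\sqrt Q\,g^H(UU^H)^{-1/2}$, with $g$ standard Gaussian. By Anderson's inequality [13], translating a centered Gaussian vector cannot increase the mean of a nonnegative decreasing function of its norm. The conditional mean of (11) is therefore at most

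$$\frac{h(U)}{(1+\lambda)Q},\qquad h(U)=\mathbb E_g\frac1{1+g^H(UU^H)^{-1}g}.$$

The last fraction equals $1-g^H(UU^H+gg^H)^{-1}g$. The subtracted term is one of $K+1$ exchangeable diagonal entries of a projection of rank $P-1$. Thus $\mathbb Eh(U)=(K-P+2)/(K+1)$. Since $(b,Z)$ is independent of $(U,\hat F)$, (10) gives

$$\rho^*\le\frac{K-P+2}{K+1}\cdot\frac{1+\sup_{\hat q}\mathbb E|\hat q(Z)^Hb|^2}{1+\lambda}. \tag{12}$$

**The remaining source.** Write the columns of $Z$ as $(e_k,z_k)$, and put

$$\ell=\sum_k|e_k|^2,\qquad d=\ell^{-1/2}\sum_k\bar e_kz_k=\sqrt\ell\,b+g,$$

where $g\in\mathbb C^M$ is standard Gaussian and independent of $(b,\ell)$. The posterior density of $b$ on its sphere is proportional to $\exp(2\sqrt\ell\,\mathrm{Re}\,b^Hd)$.

By symmetry, $\mathbb E[bb^H\mid Z]$ has $d$ as an eigenvector and is scalar on $d^\perp$. After averaging over the phase of $b$, the posterior density is increasing in $|b^Hd|$. The eigenvalue along $d$ is therefore at least its prior value $\lambda/M$. Since the trace is $\lambda$, this eigenvalue is the largest, and $\hat q=d/|d|$ is optimal.

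Given $(b,\ell)$, the squared component of $d$ along $b$ is Gamma distributed with shape $1+J$, where $J$ is Poisson with mean $\ell\lambda$. The rest of $|d|^2$ is an independent Gamma variable with shape $M-1$. Since $\mathbb EJ=n\lambda$, concavity gives

$$\mathbb E|\hat q^Hb|^2=\lambda\,\mathbb E\frac{1+J}{M+J}\le\lambda\frac{1+n\lambda}{M+n\lambda}. \tag{13}$$

The second factor in (12) is thus at most

$$1-\frac{M-1}{M+n+n\lambda+M/\lambda}.$$

Choosing $\lambda=\sqrt{M/n}$ proves (4).

**A prescribed angle.** For $P=1$ take $\sigma=1$ and $V=(T,b)$, with the same prior on $b$ and with $\lambda/T^2=\tan^2\vartheta$. Reveal the source waveform $e_k$ to the beamformer. The first sensor then carries no further information on $b$, so (13) applies.

The weight $(1,-q)$ has output power $1+|q|^2+|T-q^Hb|^2\ge1+T^2/(1+c)$, where $c=|\hat q^Hb|^2$. Hence

$$\rho\le\frac{1+T^2/(1+\lambda)}{1+T^2/(1+c)}\le\Big(1+\frac\lambda{T^2}\Big)\frac{1+c}{1+\lambda}.$$

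Since $1+\lambda/T^2=1/\cos^2\vartheta$, this completes the proof of Theorem 1. ∎

## B. Derivation of the Matching Guarantee

The notation in this appendix is independent of Appendix A.

The bound $\rho^*\le\eta+4/K$ follows from (4). Indeed, put $k=K-P$. For $k\ge1$, the function $(N-P)/(\sqrt{N-P}+\sqrt k)^2$ has derivative in $k$ of magnitude at most $1/k$. The second factors of (4) and (6) thus differ by at most $2/k$, while the first factors differ by at most $2/K$. The case $k=0$ is immediate.

Suppose the guarantee for $\hat w$ fails. Then there is a sequence of instances with $K\to\infty$ and $\mathbb E\rho\le\eta-\epsilon$ for some fixed $\epsilon>0$. Since $\eta\ge\epsilon$, we may pass to a subsequence on which

$$\frac PK\to\alpha<1,\qquad\frac{N-P}K\to\gamma<\infty.$$

Along it,

$$\eta\to\eta_\infty=(1-\alpha)\Big(1-\frac{r_0^2}{(1+r_0)^2}\Big),\qquad r_0=\sqrt{\frac\gamma{1-\alpha}}. \tag{14}$$

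We will obtain a contradiction by proving $\liminf\mathbb E\rho\ge\eta_\infty$.

Rescale so that $\sigma=1$. This multiplies the grid of possible loads by a deterministic factor. Rotate so that $R=\mathrm{diag}(s_j)$, with all $s_j\ge1$ and $s_j=1$ for $j>P$. Scale $a$ so that $b=R^{-1/2}a$ is a unit vector. With $n=K-K_2$ and standard Gaussian vectors $g_k$, write

$$S=R^{1/2}CR^{1/2},\qquad C=\frac1nGG^H,\qquad G=(g_1,\dots,g_n).$$

On a further subsequence, weakly on the compact interval $[1,\infty]$,

$$\frac1n\sum_j\delta_{s_j}\to\tau=\gamma\delta_1+\tau_1,\qquad\sum_j|b_j|^2\delta_{s_j}\to\beta,$$

where $\tau_1$ has mass $\alpha$ and $\beta$ has mass one. At $s=\infty$ we interpret $s/(s-z)$ as $1$.

### B.1 Reduction to fixed loads

In dimension $m\le K_2$, sample matrix inversion has mean normalized SINR $(K_2+2-m)/(K_2+1)$ [2]. Applying this conditionally on $S$ gives

$$\mathbb E\rho(\hat w,R)\ge(1-o(1))\,\mathbb E\max_{w\in\mathrm{span}B}\rho(w,R).$$

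Let $k=\min(N,n)$, which eventually exceeds $P$. Then $\lambda_0\le\lambda_{P+1}(S)\le\|C\|$. Also $G^HRG\ge G^HG$, so $n\lambda_0$ is at least the smallest squared singular value of a $k\times k$ block of $G$. That variable is exponential with mean $1/k$ [14].

It follows that $K^{-3}\le\lambda_0\le K$ with probability tending to one. On this event the bank contains every grid point in $[K^{-3},K]$. Any fixed finite set of positive loads is within $o(1)$ of deterministic grid points in that interval.

For every $w$,

$$1\ge\rho(w,R)\ge\Gamma(w):=2\,\mathrm{Re}\,a^Hw-w^HRw.$$

Since $\Gamma\le1$, discarding an event of probability $o(1)$ lowers its mean by at most $o(1)$. It therefore suffices to find deterministic combinations of finitely many beams for which $\lim\mathbb E\Gamma$ comes arbitrarily close to $\eta_\infty$ or exceeds it. We check below that moving the loads by $o(1)$ does not affect this limit.

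### B.2 Moments of the beams

We use the standard leave-one-out method [15], with estimates that do not depend on $\|R\|$. Define

$$H_\mu=(C+\mu R^{-1})^{-1}=R^{1/2}(S+\mu I)^{-1}R^{1/2},\qquad t_\mu=\frac1{1+n^{-1}\mathbb E\,\mathrm{tr}H_\mu}.$$

All estimates are uniform for loads in compact subsets of $(0,\infty)$.

Split a vector as $v=(v_1,v_2)$ with $v_1\in\mathbb C^P$, and let $C_{11}$ be the corresponding block of $C$. If $q=v^HH_\mu^{-1}v$, then

$$|v_2|^2\le q/\mu,\qquad |C^{1/2}(v_1,0)|\le\sqrt q\,\big(1+\sqrt{\|C\|/\mu}\big).$$

Therefore

$$\|H_\mu\|\le\frac1\mu+\big(1+\sqrt{\|C\|/\mu}\big)^2\|C_{11}^{-1}\|.$$

Because $N=O(n)$ and $\alpha<1$, every fixed moment of $\|C\|$ and $\|C_{11}^{-1}\|$ is bounded for large $n$. This follows from the exponential tail bounds for extreme Wishart eigenvalues [16]. On the exceptional event for $\|C_{11}^{-1}\|$, use Cauchy–Schwarz and the fact that each diagonal entry of $C_{11}^{-1}$ is $n$ divided by a Gamma variable of shape $n-P+1$.

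Thus $\|H_\mu\|$ has bounded moments and $t_\mu$ is bounded away from zero. The same moment bounds hold for $H_\mu^{(k)}$, in which the term $g_kg_k^H/n$ is omitted from $C$.

The matrix inversion lemma gives

$$H_\mu g_k=\frac{H_\mu^{(k)}g_k}{1+d_{\mu,k}},\qquad d_{\mu,k}=\frac1ng_k^HH_\mu^{(k)}g_k\ge0,\qquad 0\le\mathrm{tr}H^{(k)}_\mu-\mathrm{tr}H_\mu\le\|H_\mu^{(k)}\|.$$

By the Efron–Stein inequality, $\mathrm{Var}(\mathrm{tr}H_\mu)=O(n)$. Given $H_\mu^{(k)}$, the variance of $d_{\mu,k}$ is at most $N\|H_\mu^{(k)}\|^2/n^2$. Hence $(1+d_{\mu,k})^{-1}-t_\mu$ is $O(n^{-1/2})$ in $L^2$.

For deterministic unit vectors $u,v$, exchangeability gives

$$\mathbb E\,u^HH_\mu CH_{\mu'}v=\mathbb E\frac{(u^HH_\mu^{(1)}g_1)(g_1^HH_{\mu'}^{(1)}v)}{(1+d_{\mu,1})(1+d_{\mu',1})}.$$

The numerator is bounded in $L^2$ and has mean $\mathbb E\,u^HH_\mu^{(1)}H_{\mu'}^{(1)}v$. The superscripts can be removed because

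$$|(H_\mu^{(1)}-H_\mu)v|\le n^{-1}|H_\mu^{(1)}g_1|\,|g_1^HH_\mu^{(1)}v|,$$

which is $O(n^{-1/2})$ in $L^2$. The same argument applies with one resolvent. In operator norm we obtain

$$\mathbb E[H_\mu CH_{\mu'}]=t_\mu t_{\mu'}\mathbb E[H_\mu H_{\mu'}]+o(1),\qquad\mathbb E[CH_\mu]=t_\mu\mathbb EH_\mu+o(1). \tag{15}$$

Substituting the second relation into $(C+\mu R^{-1})H_\mu=I$ gives

$$t_\mu\mathbb EH_\mu=R\big(R+(\mu/t_\mu)I\big)^{-1}+o(1). \tag{16}$$

Taking traces in that relation, and using $\mathrm{tr}\,CH_\mu=\mathrm{tr}\,S(S+\mu I)^{-1}$, also gives

$$t_\mu/\mu=n^{-1}\mathbb E\,\mathrm{tr}(G^HRG/n+\mu I)^{-1}+o(1).$$

Pass to a subsequence on which the expected eigenvalue distribution of $G^HRG/n$ converges vaguely to a measure $m_0$ on $[0,\infty)$. This measure is nonzero because $t_\mu$ is bounded below. Define

$$z(x)=-\left(\int\frac{m_0(dy)}{y-x}\right)^{-1},\qquad A=\frac1{m_0([0,\infty))},\qquad\kappa(\mu)=-z(-\mu).$$

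Then $\mu/t_\mu\to\kappa(\mu)$. The function $z$ is analytic off $[0,\infty)$, is negative on the negative axis, and maps the upper half plane $\mathbb C_+$ into itself. Moreover $z(iY)\sim iAY$ as $Y\to\infty$.

The trace of (16) gives $1-\mu/\kappa=\int s/(s+\kappa)\,d\tau$. By analytic continuation,

$$X(z(x))=x,\qquad\text{where } X(\zeta)=\zeta\Big(1-\int\frac s{s-\zeta}\,\tau(ds)\Big). \tag{17}$$

We will also use

$$\mathrm{Im}X(\zeta)=(1-\Delta(\zeta))\,\mathrm{Im}\,\zeta,\qquad\Delta(\zeta)=\int\frac{s^2}{|s-\zeta|^2}\,\tau(ds). \tag{18}$$

In particular, $\Delta(z(x))<1$ for $x\in\mathbb C_+$.

Now take $w=\sum_lc_lt_{\mu_l}(S+\mu_lI)^{-1}a$ with fixed real $c_l$, so that $R^{1/2}w=\sum_lc_lt_{\mu_l}H_{\mu_l}b$. Use (15), (16) and the identity

$$(\mu-\mu')H_\mu CH_{\mu'}=\mu H_\mu-\mu'H_{\mu'}.$$

With $f_s(\mu)=s/(s+\kappa(\mu))$, they give $\mathbb E\Gamma(w)\to\int J_s\,\beta(ds)$, where

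$$J_s=2\sum_lc_lf_s(\mu_l)-\sum_{l,k}c_lc_kf_s(\mu_l)f_s(\mu_k)\frac{\kappa(\mu_l)-\kappa(\mu_k)}{\mu_l-\mu_k}. \tag{19}$$

At equal loads the quotient means the derivative. To justify this, note that $\partial_\mu H_\mu=-H_\mu R^{-1}H_\mu$ has bounded moments. All the expectations above are therefore locally Lipschitz in the loads, uniformly in $K$. This also justifies moving the loads to nearby grid points.

### B.3 A filter that works for every source power

We need the following standard facts about an analytic map $f:\mathbb C_+\to\mathbb C_+$ [17]. It has finite boundary values $f(y)=f(y+i0)$ almost everywhere. The measure in its Nevanlinna representation has absolutely continuous density $\mathrm{Im}f(y)/\pi$. The singular part is carried by the points where $\mathrm{Im}f(y+i\varepsilon)\to\infty$.

Let $\nu$ be this measure for $z$. For finite $s\ge1$, let $p_s$ be this measure for $1/(s-z)$. Both are supported on $[0,\infty)$, and the behavior at infinity gives

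$$\frac{\kappa(\mu)-\kappa(\mu')}{\mu-\mu'}=A+\int\frac{\nu(dy)}{(y+\mu)(y+\mu')},$$

$$\frac1{s-z(x)}=\int\frac{p_s(dy)}{y-x},\qquad p_s([0,\infty))=\frac1A.$$

Put $\phi(y)=\sum_lc_l/(y+\mu_l)$ and $c=\sum_lc_l$. Then (19) becomes

$$\begin{aligned}J_s&=\int(2s\phi-s^2\phi^2)\,dp_s=\frac1A-\int(1-s\phi)^2dp_s\qquad(s<\infty),\\ J_\infty&=2c-Ac^2-\int\phi^2d\nu.\end{aligned} \tag{20}$$

We may enlarge the class of filters. Set $\psi(y)=(1+y)\phi(y)$ and $\psi(\infty)=c$. By (20),

$$\int J_s\,d\beta=2\int\psi\,dm_1-\int\psi^2dm_2$$

for two positive measures $m_1,m_2$ on $[0,\infty]$. They are finite, as the single load $\mu=1$ shows.

The closed span of the functions $(1+y)/(y+\mu)$ in $C[0,\infty]$ contains every power $(1+y)^{-j}$, $j\geq0$, by differentiation at $\mu=1$. By the Weierstrass theorem it is all of $C[0,\infty]$, which is dense in $L^2(m_1+m_2)$. Thus the value of any bounded Borel $\psi$ can be approached with finitely many loads.

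Choose

$$c=\frac1A,\qquad\phi(y)=\frac1{1+|z(y)-1|}, \tag{21}$$

with $\phi=0$ where $z$ has no finite boundary value. By (17), (18) and Cauchy–Schwarz, $|x|\le(1+\sqrt{\alpha+\gamma})|z(x)|$ on $\mathbb C_+$. Since $\phi\le\min(1,1/|z|)$, the corresponding $\psi$ is bounded.

The reason for choosing (21) is the triangle inequality. For every finite $s\ge1$,

$$|1-s\phi|=\phi\,\big||z-1|-(s-1)\big|\le\phi\,|z-s|.$$

The absolutely continuous density of $p_s$ is $\mathrm{Im}\,z/(\pi|s-z|^2)$, so the dependence on $s$ cancels. On the singular part of $p_s$ we have $z(y)=s$ and hence $1-s\phi=0$. On the singular part of $\nu$ we have $\phi=0$. Therefore, for all $s\in[1,\infty]$,

$$J_s\ge\frac1A-\frac1\pi\int_{\mathbb R}\frac{\mathrm{Im}\,z(y)}{(1+|z(y)-1|)^2}\,dy. \tag{22}$$

### B.4 The worst spectrum

It remains to bound (22) using only $\alpha$ and $\gamma$. We do this by writing the integrand as an average of Green's functions.

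Let $Z=1+re^{i\theta}$, where $r>0$ and $\theta\in(0,\pi)$ are independent with densities $3r^2/(1+r)^4$ and $(2/\pi)\sin^2\theta$. For $u\ge0$, direct integration gives

$$\Pr(r\le u)=\frac{u^3}{(1+u)^3},\qquad\mathbb E[r^{-2};r>u]=\frac1{(1+u)^3},\qquad\mathbb E\frac1{\max(r,u)^2}=\frac1{(1+u)^2}. \tag{23}$$

Let $\mathcal G(z,\zeta)=\log|(z-\bar\zeta)/(z-\zeta)|$. For $z=1+ue^{i\varphi}$ with $u\neq r$, expanding the logarithm gives

$$\mathcal G(z,Z)=2\sum_{j\ge1}\frac1j\left(\frac{\min(r,u)}{\max(r,u)}\right)^j\sin j\varphi\,\sin j\theta.$$

Only the term $j=1$ survives integration against $\sin\theta$. Thus

$$\mathbb E\left[\frac{\mathcal G(z,Z)}{2\,\mathrm{Im}Z}\,\Big|\,r\right]=\frac{\mathrm{Im}\,z}{\max(r,|z-1|)^2},\qquad\mathbb E\left[\frac1{|s-Z|^2}\,\Big|\,r\right]=\frac1{\max(r,s-1)^2}. \tag{24}$$

The second identity, for $r\neq s-1$, follows from the first by dividing by $\mathrm{Im}\,z$ and letting $z\to s$. By (23) and (24), the integrand in (22) equals $\mathbb E[\mathcal G(z(y),Z)/(2\,\mathrm{Im}Z)]$.

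Next we show that, for each $\zeta\in\mathbb C_+$,

$$\frac1\pi\int_{\mathbb R}\frac{\mathcal G(z(y),\zeta)}{2\,\mathrm{Im}\,\zeta}\,dy\le\frac1A-(1-\Delta(\zeta))_+. \tag{25}$$

The argument is the classical one behind Littlewood's inequality. If $F\not\equiv0$ is analytic on $\mathbb C_+$ with $|F|\le1$, then $\log|F|$ is at most the Poisson integral of its boundary values [18]. Evaluate this at $iY$, multiply by $-Y$, and use monotone convergence:

$$\frac1\pi\int_{\mathbb R}-\log|F(y)|\,dy\le\liminf_{Y\to\infty}\big(-Y\log|F(iY)|\big). \tag{26}$$

For $F(x)=(z(x)-\zeta)/(z(x)-\bar\zeta)$, the right side is $2\,\mathrm{Im}\,\zeta/A$. This proves (25) when $\Delta(\zeta)\ge1$.

If $\Delta(\zeta)<1$, then $x_0=X(\zeta)$ lies in $\mathbb C_+$. Put $\zeta'=z(x_0)$. By (17),

$$0=X(\zeta)-X(\zeta')=(\zeta-\zeta')\left(1-\int\frac{s^2\,\tau(ds)}{(s-\zeta)(s-\zeta')}\right).$$

The integral has modulus at most $\sqrt{\Delta(\zeta)\Delta(\zeta')}<1$. Hence $\zeta'=\zeta$ and $F(x_0)=0$.

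Dividing $F$ by $(x-x_0)/(x-\bar x_0)$ preserves both the bound $|F|\le1$ and the boundary modulus. It lowers the right side of (26) by $2\,\mathrm{Im}\,x_0=2(1-\Delta(\zeta))\,\mathrm{Im}\,\zeta$. This proves (25).

Averaging (25) over $\zeta=Z$ and substituting in (22) gives

$$J_s\ge\mathbb E(1-\Delta(Z))_+\ge\mathbb E[1-\Delta(Z);\ r>r_0]. \tag{27}$$

By (24),

$$\mathbb E[\Delta(Z)\mid r]=\frac\gamma{r^2}+\int k_s(r)\,\tau_1(ds),\qquad k_s(r)=\frac{s^2}{\max(r,s-1)^2},\quad k_\infty=1.$$

Each $k_s$ is nonincreasing in $r$ and has mean one by (23). Consequently $\mathbb E[k_s(r);r>r_0]\le\Pr(r>r_0)$. Since $\tau_1$ has mass $\alpha$ and $\gamma=(1-\alpha)r_0^2$, (27) yields

$$J_s\ge(1-\alpha)\left(1-\frac{r_0^3}{(1+r_0)^3}\right)-\frac{\gamma}{(1+r_0)^3}=\eta_\infty.$$

This holds for every $s\in[1,\infty]$, so $\int J_s\,d\beta\ge\eta_\infty$. By the approximation in B.3 and the reduction in B.1, $\liminf\mathbb E\rho(\hat w,R)\ge\eta_\infty$. This contradiction proves Theorem 2. ∎

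## C. Derivation of the CE and RCE Bounds

Take $a=(1,0,\dots,0)^T$, $\sigma=1$ and $V=(T,b)$ with $|b|^2=\lambda\ge0$. Write the sample covariance as

$$\hat\ell\begin{pmatrix}T\\\hat b\end{pmatrix}\begin{pmatrix}T\\\hat b\end{pmatrix}^H+\begin{pmatrix}0&0\\0&S'\end{pmatrix},$$

where $S'$ is the Schur complement of the first entry.

First let $T\to\infty$ with $N$ and $K$ fixed. Then $\hat\ell$ tends to the sample power of the unit source waveform, and $\hat b$ tends to the least squares estimate of $b$ given that waveform. The matrix $KS'$ tends to a white Wishart matrix of dimension $N-1$ with $K-1$ degrees of freedom.

The largest sample eigenvalue satisfies $\lambda_1\sim T^2\hat\ell$, and the others approach the eigenvalues of $S'$. Writing the leading eigenvector as $(1,f)$, the eigenvector equation gives $Tf-\hat b\to0$. For either fit,

$$\hat R^{-1}a\ \propto\ \big(|f|^2+\hat\sigma^2/\lambda_1,\ -(1-\hat\sigma^2/\lambda_1)f\big).$$

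In the limiting model (9), this is the beamformer

$$q=\frac{\hat b}{|\hat b|^2+\hat\sigma^2/\hat\ell}.$$

Now let $K\to\infty$ with $N/K\to\gamma$. In probability, $\hat\ell\to1$, $|\hat b|^2\to\lambda+\gamma$ and $\hat b^Hb\to\lambda$. The standard limits of the arithmetic and harmonic means of Wishart eigenvalues give $\hat\sigma^2\to c$, where $c=1$ for RCE and $c=1-\gamma$ for CE with $\gamma<1$. By (11) and bounded convergence,

$$\limsup\ \inf_R\mathbb E\rho\le\frac{(c+\lambda+\gamma)^2}{(1+\lambda)\big((c+\gamma)^2+\lambda+\gamma\big)}. \tag{28}$$

Take $\lambda=0$ for CE, and also for RCE when $\gamma<1/2$. For RCE with $\gamma\ge1/2$, take $1+\lambda=\gamma(\gamma+3)/(\gamma+1)$, which exceeds one. These choices give (8).

The CE comparison is strict because $1+\gamma<(1+\sqrt\gamma)^2$. For RCE with $\gamma<1/2$, we have $1+3\gamma+\gamma^2<(1+\sqrt\gamma)^2$. For $\gamma\ge1/2$, the RCE loss in (8) is $(h/(1+h))^2$ with $h=(1+\gamma)/2$. The minimax loss is the same expression with $h=\sqrt\gamma$. The inequality between the arithmetic and geometric means, which is strict for $\gamma\ne1$, completes the proof. ∎
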